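# Exact Resolvent Complexity for Finite-Sum Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many resolvent evaluations are needed to certify a small residual for a finite-sum monotone inclusion. With at most $N$ evaluations, the optimal worst-case residual over all randomized algorithms is exactly $2LR/N$. A budget of $M$ evaluations *on average* has a different answer, which we compute for every $M\ge1$. It is asymptotic to $\frac{4\sqrt2}{3}LR/M$ for the RMS residual and to $\frac{3\sqrt6}{4}LR/M$ for the mean residual. Each value is attained within a factor $1+\delta$ by a method that keeps the optimal $\mathcal O(n+\sqrt nLR/\varepsilon)$ component complexity. The leading constants are unchanged when the resolvent is a projection onto a subspace. The analysis also shows that the exactly optimal bound of Halpern iteration can be beaten under an expected budget.

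## 1 Introduction

We study the inclusion
$$
0\in T(x):=F(x)+G(x),\qquad F=\frac1n\sum_{i=1}^nF_i, \tag{1}
$$
with a monotone mean $F$, mean-square $L$-Lipschitz components, and a maximally monotone $G$. An algorithm starts within distance $R$ of a solution. It must return $y$ and a certificate $g\in G(y)$ for which $\|F(y)+g\|$ is small.

Zhou [1] reaches RMS residual $\varepsilon$ with $\mathcal O(n+\sqrt nLR/\varepsilon)$ expected calls to each of two oracles: the components and the resolvent of $G$. The accompanying lower bound takes $G=0$, so it concerns only the first oracle. It allows random stopping, at the price of a constant factor. This leaves two questions. How many resolvent calls are necessary? Does counting them in expectation change the answer?

We answer both exactly. The number of resolvent calls does not depend on $n$, and an expected budget is strictly more powerful than a fixed one. Both conclusions come from the condition
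$$
\sum_{k}\frac1{\rho_k^{-2}-\rho_{k-1}^{-2}}<4L^2R^2,\qquad \rho_0=\infty. \tag{2}
$$
For every decreasing sequence satisfying (2), one hard family keeps the residual after $k$ calls essentially above $\rho_k$, for all $k$ at once. A method that moves its anchor and stops at a random time matches the best of these sequences. We then implement this method with sampled differences, losing an arbitrarily small fraction of its accuracy. Table 1 summarizes the results.

**Table 1.** Costs for residual $\varepsilon\le LR/2$. Here $\delta>0$ is arbitrary and $o(1)$ refers to $LR/\varepsilon\to\infty$, uniformly in $n$.

| Method | Resolvent calls | Component calls |
|---|---|---|
| Fast extragradient [3, 4] | $\lceil2LR/\varepsilon\rceil$ | $\mathcal O(nLR/\varepsilon)$ |
| Variance-reduced Halpern [2] | $\widetilde{\mathcal O}(n+\sqrt nLR/\varepsilon)$ | $\widetilde{\mathcal O}(n+\sqrt nLR/\varepsilon)$ |
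| Switching regularization [1] | $\mathcal O(n+\sqrt nLR/\varepsilon)$ | $\mathcal O(n+\sqrt nLR/\varepsilon)$ |
| **Theorem 2** | $(c+\delta+o(1))LR/\varepsilon$ | $\mathcal O_\delta(n+\sqrt nLR/\varepsilon)$ |
| **Lower bound, Corollary 4** | $(c-o(1))LR/\varepsilon$ | any dimension-free number |

The constant is $c=2$ for a fixed budget. For an expected budget it is $4\sqrt2/3\approx1.886$ (RMS residual) or $3\sqrt6/4\approx1.837$ (mean residual).

## 2 Preliminaries

### 2.1 Problem setup

Write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$ and $J_A=(I+A)^{-1}$. We use the assumption of [1].

**Assumption 1.** $F:\mathbb R^d\to\mathbb R^d$ is monotone, $G$ is maximally monotone, and
$$
\frac1n\sum_{i=1}^n\|F_i(x)-F_i(y)\|^2\le L^2\|x-y\|^2\qquad\text{for all }x,y.
$$
Some zero $u^*$ of $T$ satisfies $\|u_0-u^*\|\le R$.

Then $F$ is $L$-Lipschitz and $T$ is maximally monotone. For maximally monotone $A$, the maps $J_A$ and $I-J_A$ are nonexpansive. A resolvent of $G+\lambda I+c$, with $\lambda\ge0$ and $c$ constant, costs one resolvent of $G$.

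**Accuracy and cost.** An algorithm may evaluate $F_i(x)$ and $J_{\eta G}(x)$ at arbitrary, adaptively and randomly chosen $i,x,\eta$. There is no span restriction. Its expected number of component calls must have a finite bound that does not depend on the instance or its dimension.

The output must satisfy $g\in G(y)$ almost surely. Its *error* is $\|F(y)+g\|_{L^p}$, for a fixed $p\in[1,2]$. A *fixed budget* $N$ permits at most $N$ resolvent calls on every run. An *expected budget* $M$ permits at most $M$ in expectation on every instance. We set
$$
\nu=\frac2p,\qquad \kappa=\frac{\nu+1}{\nu+2}=\frac{p+2}{2p+2},\qquad c_p=2\sqrt2\,\kappa^{1/2+1/p}.
$$
Thus $c_1=3\sqrt6/4$ and $c_2=4\sqrt2/3$.

### 2.2 Related work

**Anchoring and exact constants.** Lieder [5] and Kim [6] proved the bound $2R/N$ for nonexpansive maps. Park and Ryu [7] showed that it is exactly optimal for deterministic algorithms with a fixed budget. With a stationary anchor, iteration (3) below is the fast extragradient method of Lee and Kim [3], in the composite form of [4]. We claim no novelty for its upper bound $2LR/N$.

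Alcala, Chow, and Sunkula [8] introduced anchors that move along the operator value, with a potential of the form used in Appendix A. They prove order-optimal rates. Our contribution is the exact weighted inequality (4) and its use with random stopping. Shugart and Altschuler [9] study leading constants for a different resource, evaluations of an unconstrained affine operator.

**Variance reduction.** Our sampled step is Tseng's splitting [10] with a pull toward the snapshot, as in Alacaoglu and Malitsky [11]. Batched methods for distance and gap criteria [12, 13] already reduce the number of iterations at no extra component cost. They do not treat the residual or leading constants. Our certification phase is a batched version of switching regularization [1], which builds on recursive regularization [14].

**Lower bounds.** Splitting a chain between two oracles goes back at least to [15]. Greenbaum and Strakoš [16] realize prescribed GMRES convergence curves by unitary matrices. We also need the distance to the root, which is what (2) measures. The removal of the span restriction follows the idea of the block Krylov reduction in [17].

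## 3 Algorithm and Complexity

### 3.1 Moving the anchor

A *schedule* is a sequence $\theta_0=0,\theta_1,\dots,\theta_r$ with $0\le\theta_{k+1}\le\theta_k+1$. It defines
$$
\beta_k=\frac1{\theta_k+1},\qquad \omega_k=\frac{\theta_k+1-\theta_{k+1}}2,\qquad W_{k+1}=(\theta_k+1)^2-\theta_{k+1}^2\ge0.
$$
Take $\eta=1/L$, $y_0=a_0=u_0$, and $\gamma_0=0$. With full evaluations of $F$, the method is
$$
\begin{aligned}
\bar y_k&=y_k-\beta_k(y_k-a_k),& x_k&=\bar y_k-(1-\beta_k)\gamma_k,\\
y_{k+1}&=J_{\eta G}(\bar y_k-\eta F(x_k)),& g_{k+1}&=(\bar y_k-y_{k+1})/\eta-F(x_k),\\
\gamma_{k+1}&=\eta(F(y_{k+1})+g_{k+1}),& a_{k+1}&=a_k-\omega_k\gamma_{k+1}.
\end{aligned} \tag{3}
$$
Each step uses one resolvent and yields $g_{k+1}\in G(y_{k+1})$. Lemma 6 shows that
$$
\sum_{k=1}^rW_k\|\gamma_k\|^2+\theta_r^2\|\gamma_r\|^2\le4R^2. \tag{4}
$$
The choice $\theta_k=k$ leaves the anchor at $u_0$ and puts all weight on the last residual. Other schedules spread the weight over several iterations. No instance can then be worst for all of them, and a random stopping time exploits this.

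### 3.2 The stopping law

Given a schedule and a real $m>r$, stop at an independent index $\tau\in\{1,\dots,r\}$ with
$$
\mathbb P(\tau=k)\ \propto\ W_k(m-k)^{\nu-1}. \tag{5}
$$
The optimal schedules form a one-parameter family. For $m>1$, put
$$
r=\lceil m\rceil-1,\qquad t_k=(m-k)_+^{\nu},\qquad \theta_k=\min\Big\{k,\frac{t_{k+1}}{t_k-t_{k+1}}\Big\}. \tag{6}
$$
The second entry of the minimum decreases in $k$, so this is a schedule, and $\theta_r=0$. Define
$$
\Sigma_p(m)=\sum_{k=1}^rW_kt_k,\qquad V_p(M)=\sup_{m>M}\frac{2(m-M)^{1/p}}{\sqrt{\Sigma_p(m)}}. \tag{7}
$$

### 3.3 The sampled step

Fix $0<\sigma\le1/8$ and $\alpha=(1-\sigma)/L$. Given a snapshot $\phi$ and a stored value $v$, let
$$
\widehat F(u)=v+\frac1b\sum_{j=1}^b\big(F_{i_j}(u)-F_{i_j}(\phi)\big),
$$
where the $i_j$ are independent and uniform. Let $\widehat F'$ use a second, independent batch. For a maximally monotone $B$, a *splitting step* from $z$ computes
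$$
x=J_{\alpha B}(z-\alpha\widehat F(z)),\qquad z^+=x-\alpha\big(\widehat F'(x)-\widehat F(z)\big). \tag{8}
$$

For a real $\ell\ge1$, the sampled method uses
$$
b=\lceil8\ell/\sigma^2\rceil,\qquad H=4\ell/\sigma,\qquad \eta=(1-\sigma)\alpha.
$$
Its state is $(q,\phi)$, with $v=F(\phi)$ and *center* $w=(1-\sigma)q+\sigma\phi$. The routine Step$(B)$ does the following.

1. Apply (8) at $z=q+\vartheta(\phi-q)$, where $\vartheta=\sigma/((1-\sigma)\ell)$.
2. Independently, with probability $1/\ell$, set $\phi\leftarrow q$ and recompute $F(\phi)$.
3. Set $q\leftarrow z^+$.

It costs one resolvent and at most $4b+n/\ell$ expected component calls.

### 3.4 Tracking the anchor and returning a certificate

The center moves approximately as in a proximal step of length $\eta$. Its displacement therefore estimates the vector $\gamma_{k+1}$ needed to move the anchor. We use a piecewise linear version of (6). For an integer $s\ge\sigma^{-15}$, set
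$$
m=(1+\nu)s,\quad r=\lfloor m-\sigma s\rfloor,\quad \theta_k=\min\Big\{k,\frac{m-k}\nu\Big\},\quad \ell=\min\{\sqrt n,\sigma^{15}s\}. \tag{9}
$$
The routine Certify of Appendix B.3 turns the final center into a pair $(y,g)$.

> **Algorithm 1: Sampled moving anchor**
>
> 1. For an expected budget, draw $\tau$ from (5) with schedule (9). For a fixed budget, take $\tau=s$.
> 2. Set $q=\phi=\hat a=u_0$ and $k_0=\lceil4H\rceil$. Compute $F(u_0)$.
> 3. For $k=k_0,\dots,\tau-1$:
>    - set $f_k=\beta_k(w_k-\hat a)$, where $w_k$ is the current center;
>    - run Step$(G+f_k/\eta)$, obtaining the center $w_{k+1}$;
>    - set $\hat a\leftarrow\hat a-\omega_k(w_k-f_k-w_{k+1})$.
> 4. Return Certify$(w_\tau,\lambda)$ with $\lambda=L/(\sigma^2s)$.

### 3.5 Complexity guarantee

**Theorem 1 (Full evaluations).** Under Assumption 1, iteration (3) attains error at most $2LR/N$ with fixed budget $N$. For every real $M\ge1$, a randomly stopped version attains error at most $LR\,V_p(M)$ with expected budget $M$. Moreover, $MV_p(M)\to c_p$ as $M\to\infty$.

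**Theorem 2 (Upper bound for both oracles).** For each $\delta>0$ there is a constant $C$, depending only on $\delta$ and $p$, such that the following holds under Assumption 1.

- With fixed budget $N\ge1$, error $(1+\delta)\,2LR/N$ is attainable using at most $C(n+\sqrt nN)$ expected component calls.
- With expected budget $M\ge1$, error $(1+\delta)LR\,V_p(M)$ is attainable using at most $C(n+\sqrt nM)$ expected component calls.

The proofs are in Appendices A and B. The main estimate for Theorem 2 keeps $w_\tau$ within $\mathcal O(\sigma^3R)$, in $L^2$, of a deterministic trajectory satisfying (4). Certification then recovers the residual of that trajectory with $\mathcal O(\sigma s)$ further resolvent calls.

## 4 Lower Complexity Bound

**Theorem 3 (Prescribed residual profiles).** Let $\rho_1>\dots>\rho_r>0$ satisfy (2), with the sum over $1\le k\le r$. Put $\rho_k=0$ for $k>r$. Fix $n\ge1$, $\delta\in(0,1)$, and an algorithm, and let $N_G$ be its random number of resolvent calls.

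(a) There is a distribution on instances satisfying Assumption 1, with $F$ and $G$ affine, under which
$$
\mathbb P\big(\|F(y)+g\|\ge(1-\delta)\rho_{N_G}\big)\ge1-\delta.
$$

(b) For every integer $h\ge2$, the same holds with $G$ the normal cone of a linear subspace and with $\rho_{N_G}$ replaced by $\rho_{\lfloor N_G/h\rfloor+1}/(h+3)$.

The proof is in Appendix C. The instance for (a) is
$$
F(u,v)=L(v,-u),\qquad G(u,v)=L(u-2Uv-4\zeta_1e_1,\ v), \tag{10}
$$
where $U$ is a product of reflections determined by a positive vector $\zeta$. Evaluating $F$ reaches no new coordinate, and a resolvent call reaches one. The vector $\zeta$ sets the residual at every stage. Random embedding in a larger space removes the benefit of queries outside the span.

**Corollary 4 (Exact resolvent complexity).** For every $n\ge1$ and $p\in[1,2]$, the optimal worst-case error is exactly
$$
\frac{2LR}N\ \text{ for fixed budget }N,\qquad LR\,V_p(M)=(c_p+o(1))\frac{LR}M\ \text{ for expected budget }M.
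$$
For affine variational inequalities over subspaces, the optimal errors are at least $2LR/(N+4)$ and $(c_p-o(1))LR/M$, respectively.

**A closed form.** Take $p=2$ and $m=2j+1$. Then $\theta_k=\min\{k,2j-k\}$, and the nonzero weights are $W_k=4(m-k)$ for $j<k\le2j$. Their sum is $(m^2-1)/2$, and $\mathbb E\tau=2m/3$. The upper bound (12) at this $m$ is one of the terms in the supremum (7), so Corollary 4 gives
$$
V_2(M)^2=\frac{32}{9M^2-4}\qquad\text{for }M=\tfrac23(2j+1),\ j\ge1.
$$
With six resolvent calls, the optimal mean-square residual is $L^2R^2/9$. With six on average, it is $L^2R^2/10$. The optimal method stops after $5,6,7,8$ calls with probabilities $0.4,0.3,0.2,0.1$.

**Corollary 5 (Nonexpansive maps).** Suppose an algorithm evaluates a nonexpansive map $\mathcal N$ that has a fixed point within distance $R$, and must return a pair $(x,\mathcal Nx)$. The optimal worst-case value of $\|x-\mathcal Nx\|_{L^p}$ over randomized algorithms is $2R/N$ with at most $N$ evaluations. It is $R\,V_p(M)$ with $M$ evaluations in expectation.

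## 5 Conclusion

We have found the exact resolvent complexity of (1) under fixed and expected budgets. It can be approached within any factor $1+\delta$ while the component cost stays at the order that [1] proves optimal for linear-span methods.

The constant $C$ in Theorem 2 is large, and we make no claim of practical speedup. We have not determined the leading constant of the component complexity, or the expected-budget value for moments $p>2$.

## A The Anchor Inequality and Proof of Theorem 1

### A.1 A weighted residual inequality

**Lemma 6.** Let $\mathcal T$ be monotone with $0\in\mathcal T(u^*)$ and $\|u_0-u^*\|\le R$. Fix a schedule, and let $y_0=a_0=u_0$ and $\gamma_0=0$. Suppose that, for $0\le k<r$,
$$
y_{k+1}=y_k-\beta_k(y_k-a_k)-\hat\gamma_k,\qquad \gamma_{k+1}\in\mathcal T(y_{k+1}),\qquad a_{k+1}=a_k-\omega_k\gamma_{k+1},
$$
and
$$
\|\gamma_{k+1}-\hat\gamma_k\|\le\|(1-\beta_k)\gamma_k-\hat\gamma_k\|. \tag{11}
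$$
Then, for every $k\le r$,
$$
\sum_{j=1}^kW_j\|\gamma_j\|^2+\theta_k^2\|\gamma_k\|^2+4\big\|a_k-\tfrac{\theta_k}2\gamma_k-u^*\big\|^2\le4R^2.
$$

*Proof.* Consider the potential
$$
\begin{aligned}
\mathcal E(\theta,y,\gamma,a)&=\tfrac{\theta^2}2\|\gamma\|^2+\theta\langle\gamma,y-a\rangle+\|a-u^*\|^2\\
&=\tfrac{\theta^2}4\|\gamma\|^2+\theta\langle\gamma,y-u^*\rangle+\big\|a-\tfrac\theta2\gamma-u^*\big\|^2.
\end{aligned}
$$
Drop the index $k$ and use primes for $k+1$. The update of $y$ gives
$$
\theta(y'-y)=-(y'-a)-(\theta+1)\hat\gamma,\qquad (\theta+1)(y'-y)=-(y-a)-(\theta+1)\hat\gamma.
$$
We have $\theta(\theta+1)\langle\gamma'-\gamma,y'-y\rangle\ge0$, by monotonicity if $k\ge1$ and because $\theta=0$ if $k=0$. Hence
$$
(\theta+1)\langle\gamma',y'-a\rangle+(\theta+1)^2\langle\gamma',\hat\gamma\rangle\le\theta\langle\gamma,y-a\rangle+\theta(\theta+1)\langle\gamma,\hat\gamma\rangle.
$$
Squaring (11) and multiplying by $(\theta+1)^2/2$ gives
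$$
\tfrac{(\theta+1)^2}2\|\gamma'\|^2-(\theta+1)^2\langle\gamma',\hat\gamma\rangle\le\tfrac{\theta^2}2\|\gamma\|^2-\theta(\theta+1)\langle\gamma,\hat\gamma\rangle.
$$
The sum of these inequalities is $\mathcal E(\theta+1,y',\gamma',a)\le\mathcal E(\theta,y,\gamma,a)$.

The anchor update says that $a'-\frac{\theta'}2\gamma'=a-\frac{\theta+1}2\gamma'$. Since $\langle\gamma',y'-u^*\rangle\ge0$ and $\theta'\le\theta+1$, the second form of $\mathcal E$ gives
$$
\mathcal E(\theta',y',\gamma',a')\le\mathcal E(\theta+1,y',\gamma',a)-\tfrac14W_{k+1}\|\gamma'\|^2.
$$
The initial potential is at most $R^2$. Telescope, and discard the nonnegative inner product in the final potential. ∎

For iteration (3), take $\mathcal T=\eta T$ and $\hat\gamma_k=\bar y_k-y_{k+1}$. Then
$$
\|\gamma_{k+1}-\hat\gamma_k\|=\eta\|F(y_{k+1})-F(x_k)\|\le\|y_{k+1}-x_k\|=\|(1-\beta_k)\gamma_k-\hat\gamma_k\|.
$$
This proves (4). The schedule $\theta_k=k$ gives the fixed-budget claim.

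### A.2 Random stopping

For any schedule and $m>r$, let $\Sigma=\sum_kW_k(m-k)^\nu$ and $Z=\sum_kW_k(m-k)^{\nu-1}$. Under (5), $m-\mathbb E\tau=\Sigma/Z$. Since $\nu(1-p/2)=\nu-1$, Hölder's inequality and (4) give
$$
\mathbb E\|\gamma_\tau\|^p\le\frac{(4R^2)^{p/2}\,\Sigma^{1-p/2}}Z=\Big(\frac{2R}{\sqrt\Sigma}\Big)^p(m-\mathbb E\tau). \tag{12}
$$
With schedule (6), this is the claimed bound whenever $M=\mathbb E\tau$.

It remains to reach every $M\ge1$. As a function of $m$, the mean $\mathbb E\tau$ equals $1$ on $(1,2]$ and is continuous on each interval $(j,j+1]$. It tends to infinity, because $\tau\ge s$ in the notation of A.3.

At an integer $m$, the schedule and stopping law have right limits, and $\Sigma_p$ is continuous. The iterates of (3) depend continuously on the schedule. The limiting method therefore satisfies (12) with the same $m$ and $\Sigma_p(m)$. Inequality (12) is preserved under a random choice between these two methods, and such mixtures fill any jump of $\mathbb E\tau$.

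### A.3 The extremal profile and the asymptotic constant

For schedule (6), let $s\in\{1,\dots,r\}$ be the first index with $\theta_s<s$. Define a decreasing sequence by
$$
\bar\rho_k^{\,2}=st_s/k\quad(1\le k\le s),\qquad \bar\rho_k^{\,2}=t_k\quad(s\le k\le r).
$$
For $k<s$, the equality $\theta_k=k$ means $kt_k\le(k+1)t_{k+1}$. Hence $\bar\rho_k^{\,2}\ge t_k$, that is,
$$
\bar\rho_k^{\,p}\ge m-k\qquad(1\le k\le r). \tag{13}
$$
Also $W_k=0$ for $k<s$, and $\theta_k=\bar\rho_{k+1}^{\,2}/(\bar\rho_k^{\,2}-\bar\rho_{k+1}^{\,2})$ for $1\le k<r$. Regrouping the sum and using $\theta_0=\theta_r=0$, we obtain
$$
\Sigma_p(m)=\bar\rho_1^{\,2}+\sum_{k=1}^{r-1}\big[(\theta_k+1)^2\bar\rho_{k+1}^{\,2}-\theta_k^2\bar\rho_k^{\,2}\big]=\sum_{k=1}^r\frac1{\bar\rho_k^{\,-2}-\bar\rho_{k-1}^{\,-2}}. \tag{14}
$$

The last sum equals $s^2t_s+\sum_{k=s}^{r-1}t_k\theta_k$. By the mean value theorem, $t_{k+1}/(t_k-t_{k+1})=(m-k)/\nu+\mathcal O(1)$ uniformly in $k$. Thus $s=m/(1+\nu)+\mathcal O(1)$, and
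$$
\Sigma_p(m)\sim s^2(\nu s)^\nu+\frac{(\nu s)^{\nu+2}}{\nu(\nu+2)}=2\kappa s^2(\nu s)^\nu.
$$
The function $(m-M)^{1/p}m^{-1-1/p}$ is largest at $m=(1+1/p)M$. There $s\sim M/(2\kappa)$ and $m-M\sim\kappa\nu s$. Substitution in (7) gives $MV_p(M)\to2\sqrt{2\kappa}\,\kappa^{1/p}=c_p$. ∎

## B Proof of Theorem 2

Constants in $\mathcal O(\cdot)$ are universal in this appendix.

### B.1 One sampled step

Condition on the data before (8), and let $e=v-F(\phi)$. Let $g\in B(x)$ be the element produced by the resolvent, and put $t=F(x)+e+g$. We claim that, for every fixed $u$,
$$
\mathbb E\|z^+-u\|^2\le\|z-u\|^2-\mathbb E\Big[2\alpha\langle t,x-u\rangle+\Big(\sigma-\frac2b\Big)\|x-z\|^2\Big]+\frac2{\sigma b}\|z-\phi\|^2. \tag{15}
$$
Start from the identity
$$
\|z^+-u\|^2=\|z-u\|^2-2\langle z-z^+,x-u\rangle+\|z^+-x\|^2-\|x-z\|^2.
$$
Given the first batch, $z-z^+$ has mean $\alpha t$. The two batch errors have conditional second moments at most $L^2\|z-\phi\|^2/b$ and $L^2\|x-\phi\|^2/b$. The second error is centered given the first batch. Young's inequality with weights $1-\sigma$ and $\sigma$ handles the first, so
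$$
\mathbb E\|z^+-x\|^2\le(1-\sigma)\mathbb E\|x-z\|^2+\frac{\|z-\phi\|^2}{\sigma b}+\frac{2\mathbb E\|x-z\|^2+2\|z-\phi\|^2}b.
$$
This proves (15).

For a state $(q,\phi)$, define
$$
\Phi(u)=(1-\sigma)\|q-u\|^2+\sigma\|\phi-u\|^2=\|w-u\|^2+S,\qquad S=\sigma(1-\sigma)\|q-\phi\|^2.
$$

**Lemma 7.** Conditional on the past, Step$(B)$ satisfies
$$
\mathbb E\Phi^+(u)\le\Phi(u)-\mathbb E\big[2\eta\langle t,x-u\rangle+\Phi(x)/H\big],\qquad t\in(F+B)(x). \tag{16}
$$
If $B=G+f/\eta$ and $\gamma\in\eta T(y)$, with $f,y,\gamma$ fixed, then
$$
\mathbb E\Phi^+(y)\le\|w-y-\gamma-f\|^2+(1-1/H)S+H\|\gamma+f\|^2. \tag{17}
$$

*Proof.* Write $\Delta=\|q-\phi\|$. Since $(1-\sigma)\vartheta=\sigma/\ell$,
$$
(1-\sigma)\|z-u\|^2+\sigma\mathbb E\|\phi^+-u\|^2=\Phi(u)-\frac\sigma\ell(1-\vartheta)\Delta^2.
$$
Add $1-\sigma$ times (15), with $e=0$. The parameters satisfy $\vartheta\le1/7$, $2/(\sigma b)\le\sigma/(4\ell)$, and $(1-\sigma)(\sigma-2/b)\ge\sigma/2$. Also $\|z-\phi\|\le\Delta$. The subtracted squares therefore total at least $\frac\sigma{2\ell}(\|x-z\|^2+\Delta^2)$. This is at least $\Phi(x)/H$, because $\Phi(x)\le(\|x-z\|+\Delta)^2$. We obtain (16).

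For (17), monotonicity gives $\eta\langle t,x-y\rangle\ge\langle\gamma+f,x-y\rangle$. Split $x-y=(w-y)+(x-w)$ and use
$$
-2\langle\gamma+f,x-w\rangle-\|x-w\|^2/H\le H\|\gamma+f\|^2.\qquad∎
$$

### B.2 Tracking a deterministic trajectory

Use schedule (9) and $\eta=(1-\sigma)^2/L$. For the analysis only, set $y_0=a_0=u_0$ and define
$$
\bar y_k=y_k-\beta_k(y_k-a_k),\quad y_{k+1}=J_{\eta T}(\bar y_k),\quad \gamma_{k+1}=\bar y_k-y_{k+1},\quad a_{k+1}=a_k-\omega_k\gamma_{k+1}.
$$
Lemma 6 applies with $\hat\gamma_k=\gamma_{k+1}$. It yields (4) and (12), as well as $\|\gamma_{k+1}\|\le2\beta_kR$ and $\|a_k-u^*\|\le2R$. Nonexpansiveness then gives $\|y_k-u^*\|\le2R$ by induction. Consequently
$$
\|y_k-y_{k+1}\|\le6\beta_kR.
$$

**Lemma 8.** Run the loop of Algorithm 1 up to index $r$, and let $D_k^2=\mathbb E\Phi_k(y_k)$. Then $D_k=\mathcal O(\sigma^3R)$ for $s\le k\le r$.

*Proof.* By (9), $32\le H\le4\sigma^{14}s$, so $k_0\le5H\le s$. For $k\ge s$ we have $\beta_k\le2/(m-k)\le2/(\sigma s)$. Thus $H\beta_k\le1/4$ for all $k_0\le k\le r$.

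Put $\epsilon_k=w_k-y_k$ and $\chi_k=(w_k-\hat a_k)-(y_k-a_k)$. Then $\gamma_{k+1}+f_k=y_k-y_{k+1}+\beta_k\chi_k$. Applying (17) at $y_{k+1}$ gives
$$
D_{k+1}^2\le\mathbb E\big[\|\epsilon_k-\beta_k\chi_k\|^2+(1-1/H)S_k+2H\beta_k^2\|\chi_k\|^2\big]+72H\beta_k^2R^2. \tag{18}
$$

*Stationary anchor.* For $k_0\le k\le s$, both anchors equal $u_0$. Thus $\chi_k=\epsilon_k$ and $\beta_k=1/(k+1)$. For $k<s$, (18) implies
$$
D_{k+1}^2\le\Big(1-\frac5{4(k+1)}\Big)D_k^2+\frac{72HR^2}{(k+1)^2}.
$$
Since $D_{k_0}\le3R$, induction gives $D_k^2\le288HR^2/k$ for $k_0\le k\le s$.

*Moving anchor.* For $s\le k<r$, we have $\omega_k=\omega:=(p+2)/4\in[3/4,1]$. Subtracting the two anchor updates gives
$$
\chi_{k+1}=(1-\omega\beta_k)\chi_k+(1-\omega)(\epsilon_{k+1}-\epsilon_k).
$$
Hence $\psi_k=\chi_k-(1-\omega)\epsilon_k$ satisfies
$$
\psi_s=\omega\epsilon_s,\qquad \psi_{k+1}=(1-\omega\beta_k)\psi_k-\omega\beta_k(1-\omega)\epsilon_k.
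$$
Let $\bar D_k=\max_{s\le j\le k}D_j$. As $1-\omega\le\omega$, induction gives $\|\psi_k\|_{L^2}\le\omega\bar D_k$. It follows that $\|\chi_k\|_{L^2}\le\bar D_k$. By Minkowski's inequality, (18) now yields
$$
\bar D_{k+1}^2\le(1+3\beta_k)\bar D_k^2+72H\beta_k^2R^2.
$$
Over $s\le k<r$, we have $\sum\beta_k\le2\log(2/\sigma)$ and $\sum\beta_k^2\le8/(\sigma^2s)$. Therefore
$$
\bar D_r^2\le(2/\sigma)^6(288+576\sigma^{-2})\frac{HR^2}s=\mathcal O(\sigma^6R^2).\qquad∎
$$

### B.3 Certification

**Lemma 9.** Let $0<\lambda\le L$ and $z=J_{T/\lambda}(w)$. There is a routine Certify$(w,\lambda)$ returning $y$ and $g\in G(y)$ with
$$
\|F(y)+g\|_{L^2}\le(1+\mathcal O(\sigma))\,\lambda\|w-z\|.
$$
It uses $\mathcal O((L/\lambda)\log(1/\sigma))$ resolvent calls on every run, and $\mathcal O((n+\sqrt nL/\lambda)\log(1/\sigma))$ component calls in expectation.

*Proof.* We first build two solvers for a $\mu$-strongly monotone $B$, with $\mu\le L$. Both use the value $1/8$ for the parameter $\sigma$ of Section 3.3. Each reduces the RMS distance to its target $u$ by a factor $8$ with $\mathcal O(L/\mu)$ resolvent calls.

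*Refreshing solver.* The target is the zero of $F+B$. Start with $q=\phi$ and repeat Step$(B)$ with $\ell=\min\{\sqrt n,L/\mu\}$. Since $\Phi(u)\le2\Phi(x)+2\|x-u\|^2$, (16) gives
$$
\mathbb E\Phi^+(u)\le\big(1-\min\{\eta\mu,1/(2H)\}\big)\Phi(u).
$$
Return the center after $\mathcal O(L/\mu)$ steps. The expected component cost is $\mathcal O(n+\sqrt nL/\mu)$.

*Centered solver.* Keep $\phi$ at the starting point, with a given stored value $v=F(\phi)+e$. The target is the zero of $F+B+e$. Repeat (8) with $b=\lceil2^{18}L/\mu\rceil$. Strong monotonicity and (15) give
$$
\mathbb E\|z^+-u\|^2\le\Big(1-\frac\mu{64L}\Big)\|z-u\|^2+2^{-13}\frac\mu L\|\phi-u\|^2,
$$
where $z$ temporarily denotes the iterate. After $\mathcal O(L/\mu)$ steps, the mean-square distance is at most $\|\phi-u\|^2/64$. The component cost is $\mathcal O(L^2/\mu^2)$.

*Stages.* The remaining argument follows the stage analysis of [1]. Let $T_0=T+\lambda(I-w)$, whose zero is $z$, and let $D=\sigma\|w-z\|$. Starting from $w$, apply the refreshing solver $\mathcal O(\log(1/\sigma))$ times to obtain $x_0$ with $\|x_0-z\|_{L^2}\le D$.

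Let $\lambda_j=2^j\lambda$, and choose $K$ with $L/2<\lambda_K\le L$. Stage $j=0,\dots,K$ runs a solver on $T_j$ from $x_j$, with $\mu=\lambda_j$. It outputs $x_{j+1}$ and sets $T_{j+1}=T_j+\lambda_j(I-x_{j+1})$.

While $\lambda_j<L/\sqrt n$, use the refreshing solver and put $e_j=0$. Afterward use the centered solver, with stored value $F(x_j)+e_j$. This value is computed exactly at the first centered stage. It is then updated by the average of $\lceil81L^2/\lambda_j^2\rceil$ fresh sampled differences between $x_{j+1}$ and $x_j$.

Let $z_j$ be the zero of $T_j+e_j$, and let $d_j=\|x_j-z_j\|_{L^2}$. Then $\|x_{j+1}-z_j\|_{L^2}\le d_j/8$, and hence
$$
\|x_{j+1}-x_j\|_{L^2}\le9d_j/8,\qquad \|e_{j+1}-e_j\|_{L^2}\le\lambda_jd_j/8.
$$
The zero of $T_{j+1}+e_j$ is $J_{(T_j+e_j)/\lambda_j}(x_{j+1})$. It lies within $\|x_{j+1}-z_j\|$ of $x_{j+1}$, because $I-J$ is nonexpansive. By strong monotonicity, it lies within $\|e_{j+1}-e_j\|/(2\lambda_j)$ of $z_{j+1}$. Thus $d_{j+1}\le d_j/4$, which gives
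$$
d_j\le4^{-j}D,\qquad \|e_K\|_{L^2}\le\lambda D/4.
$$

*Output.* Put $x=x_{K+1}$. Evaluate $F(x)$ and compute $y=J_{(T_K-F)/L}(x-F(x)/L)$. This call supplies $g\in G(y)$ with
$$
F(y)+g+\lambda(y-w)=F(y)-F(x)+L(x-y)-\sum_{j<K}\lambda_j(y-x_{j+1}). \tag{19}
$$
Since $z_K=J_{(T_K-F)/L}(z_K-(F(z_K)+e_K)/L)$, nonexpansiveness gives $L\|x-y\|\le3L\|x-z_K\|+\|e_K\|$. This is $\mathcal O(\lambda D)$ in $L^2$. Also $\|x-x_{j+1}\|_{L^2}=\mathcal O(4^{-j}D)$ and $\sum_{j<K}\lambda_j\le L$. So the vector (19) is $\mathcal O(\lambda D)$ in $L^2$.

That vector is the sum of $F(y)+g-\lambda(w-z)$ and $\lambda(y-z)$. These two terms have nonnegative inner product, because $\lambda(w-z)\in T(z)$. The first term is therefore $\mathcal O(\lambda D)$ in $L^2$, which proves the accuracy claim.

*Cost.* The stages use $\sum_j\mathcal O(L/\lambda_j)=\mathcal O(L/\lambda)$ resolvent calls. In a refreshing stage $n\le\sqrt nL/\lambda_j$, so these stages cost $\mathcal O(\sqrt nL/\lambda)$ component calls in total. The centered stages and the output cost $\mathcal O(n)$, since $L^2/\lambda_j^2\le n$ decreases geometrically. ∎

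### B.4 Accuracy and oracle complexity

For $\lambda=L/(\sigma^2s)$, the inclusion $\gamma_\tau/\eta\in T(y_\tau)$ and nonexpansiveness give
$$
\lambda\|w_\tau-J_{T/\lambda}(w_\tau)\|\le\|\gamma_\tau\|/\eta+\lambda\|w_\tau-y_\tau\|.
$$
The index $\tau$ is independent of the samples, and $p\le2$. Lemma 8 and a conditional application of Lemma 9 therefore show that
$$
\|F(y)+g\|_{L^p}\le(1+\mathcal O(\sigma))L\|\gamma_\tau\|_{L^p}+\mathcal O(\sigma LR/s).
$$
The method makes at most $\tau+\mathcal O(\sigma s)$ resolvent calls.

For a fixed budget, $\tau=s$ and $\|\gamma_s\|\le2R/s$.

For an expected budget, the nonzero weights of (9) are $W_k=2(\nu+1)\nu^{-2}(m-k)+\mathcal O(1)$, for $s<k\le r$. Comparing sums with integrals gives, up to factors $1+\mathcal O(\sigma)$,
$$
\Sigma=2\kappa s^2(\nu s)^\nu,\qquad m-\mathbb E\tau=\kappa\nu s,\qquad \mathbb E\tau=2\kappa s.
$$
By (12), $\|\gamma_\tau\|_{L^p}\le(1+\mathcal O(\sigma))c_pR/(2\kappa s)$.

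Choose the largest $s$ that these bounds on the resolvent count allow. The errors are then at most $(1+\mathcal O(\sigma))2LR/N$ and $(1+\mathcal O(\sigma))c_pLR/M$, respectively.

Since $\tau\le3s$, the expected component cost of the initialization and loop is at most
$$
n+3s(4b+n/\ell)=\mathcal O(\sigma^{-2}\sqrt n\,s+\sigma^{-15}n).
$$
This also covers certification. Take $\sigma$ small in terms of $\delta$. Since $MV_p(M)\to c_p$, the theorem follows for all budgets above a threshold depending only on $\delta$ and $p$. Below the threshold, use Theorem 1, whose method needs $2n$ component calls per resolvent call. ∎

## C Proof of the Lower Bound

All instances have $u_0=0$ and $F_i=F$ for every $i$.

### C.1 Reduction to a chain of subspaces

**Lemma 10.** Let $(F,G)$ satisfy Assumption 1 on $\mathbb R^D$, with $F$ affine and the graph of $G$ an affine subspace. Let $\mathcal V_0\subseteq\mathcal V_1\subseteq\cdots$ be linear subspaces with
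$$
F(\mathcal V_k)\subseteq\mathcal V_k,\qquad J_{\eta G}(\mathcal V_k)\subseteq\mathcal V_{k+1}
$$
for every $\eta$ the oracle accepts. Suppose that $\|F(y)+g\|\ge\varrho_k$ whenever $y,g\in\mathcal V_k$ and $g\in G(y)$.

Then, for every algorithm and $\delta\in(0,1)$, some distribution on instances satisfying Assumption 1 makes the residual at least $(1-\delta)\varrho_{N_G}$ with probability at least $1-\delta$. If $G$ is an affine map or the normal cone of a subspace, these instances have the same form.

*Proof.* Define $\widetilde F,\widetilde G$ on $\mathbb R^{D\times K}$ by applying $F,G$ to the first column and their linear parts to the other columns. This preserves $L$ and $R$. Present the algorithm with $Q^\top\widetilde FQ$ and $Q^\top\widetilde GQ$, where $Q:\mathbb R^{DK}\to\mathbb R^{D\times K}$ is a uniformly random linear isometry.

Call each query point, and each of the two output vectors, a *submission*. By Markov's inequality, there is a number $\Lambda$, independent of $K$, with the following property. With probability at least $1-\delta/2$, the algorithm makes at most $\Lambda$ component calls. In our applications $\varrho_k=0$ beyond some index $k_1$, and in general the chain stabilizes, after which it contains a root and its certificate; we use the lemma only in the former case. It therefore suffices to treat runs with at most $\Lambda'=\Lambda+k_1+2$ submissions.

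Expose $Q$ gradually on the span $E$ of all submissions and responses so far. By invariance of Haar measure, the restriction of $Q$ to $E^\perp$ remains conditionally a uniform isometry onto $(QE)^\perp$.

When a submission leaves $E$, the image of its new unit direction is uniform on the sphere of $(QE)^\perp$. We may generate this image by projecting a fresh standard Gaussian matrix $\Gamma_j$ onto $(QE)^\perp$ and normalizing. Thus a submission enlarges $QE$ by at most the direction $\Gamma_j$. A response enlarges it by $\widetilde F(X)$ or $J_{\eta\widetilde G}(X)$ for some $X\in QE$.

Let $P$ project $\mathbb R^K$ onto the orthogonal complement of all rows of the independent matrices $\Gamma_1,\dots,\Gamma_{\Lambda'}$. Rotation invariance gives $\mathbb E\|e_1-Pe_1\|^2\le D\Lambda'/K$. For large $K$, we have $\|Pe_1\|\ge1-\delta$ with probability at least $1-\delta/2$. On this event, define
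$$
\Pi X=XPe_1/\|Pe_1\|^2.
$$
This map annihilates every $\Gamma_j$ and has norm at most $1/(1-\delta)$. It gives the first column coefficient one. Hence it maps the graphs of $\widetilde F,\widetilde G$ into those of $F,G$, and $\Pi J_{\eta\widetilde G}=J_{\eta G}\Pi$.

By induction, $\Pi(QE)\subseteq\mathcal V_k$ while $k$ resolvent calls have been made. So $\Pi Q$ maps the output to a pair in $\mathcal V_{N_G}$ that belongs to the graph of $G$. The residual of that pair is at least $\varrho_{N_G}$, and the bound on $\|\Pi\|$ completes the proof. ∎

### C.2 A product of reflections

Let $\mathcal C_k$ be the span of the first $k$ coordinate vectors, or the whole space if $k$ exceeds the dimension.

**Lemma 11.** Let $\zeta\in\mathbb R^D$ have positive entries, and let $\xi_j=1/\zeta_j$. There is an orthogonal matrix $U$ with $U\mathcal C_k\subseteq\mathcal C_{k+1}$ and
$$
(I-U)\zeta=2\zeta_1e_1,\qquad (I-U)^\top\xi=2\xi_De_D.
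$$

*Proof.* Let $P_0$ be the reflection with normal $e_1$. For $1\le j<D$, let $P_j$ be the reflection with normal $\xi_je_j-\xi_{j+1}e_{j+1}$. Set $U=P_0P_1\cdots P_{D-1}$.

The factors with $j>k$ fix $\mathcal C_k$ pointwise, and the others preserve $\mathcal C_{k+1}$. Every $P_j$ with $j\ge1$ fixes $\zeta$, which gives the first identity. Finally, $P_j(\xi-2\xi_{j+1}e_{j+1})=\xi-2\xi_je_j$. Thus $U(\xi-2\xi_De_D)=\xi$, which gives the second. ∎

### C.3 Proof of Theorem 3(a)

For $k\le r$, set $\xi_k^2=8L^2(\rho_k^{-2}-\rho_{k-1}^{-2})$ and $\zeta_k=1/\xi_k$. Condition (2) reads $2\sum_{k\le r}\zeta_k^2<R^2$. Append a positive $\zeta_{r+1}$ so that $2\|\zeta\|^2\le R^2$. Use Lemma 11 in dimension $r+1$ to define (10).

The map $F$ is skew and $L$-Lipschitz. The linear part of $G$ has quadratic form $L\|u-Uv\|^2$, so $G$ is maximally monotone. Their sum is
$$
T(u,v)=L(u+v-2Uv-4\zeta_1e_1,\ v-u),
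$$
which vanishes at $(\zeta,\zeta)$.

Take $\mathcal V_k=\mathcal C_k\times\mathcal C_k$. The map $F$ preserves this subspace. The resolvent at $(u',v')$ is
$$
v=\frac{v'}{1+\eta L},\qquad u=\frac{u'+\eta L(2Uv+4\zeta_1e_1)}{1+\eta L},
$$
so it maps $\mathcal V_k$ into $\mathcal V_{k+1}$.

Suppose $k\le r$, and that both $y=(u,v)$ and $G(y)$ lie in $\mathcal V_k$. Then $T(y)\in\mathcal V_k$ and $v_{r+1}=0$. Lemma 11 gives
$$
\langle(\xi,\xi),T(y)\rangle=L\big(2\langle\xi,(I-U)v\rangle-4\big)=-4L.
$$
For $k=0$ this is impossible, in agreement with $\rho_0=\infty$. For $k\ge1$, Cauchy–Schwarz gives
$$
\|T(y)\|\ge\frac{4L}{(2\sum_{j\le k}\xi_j^2)^{1/2}}=\rho_k.
$$
Apply Lemma 10. ∎

### C.4 Proof of Theorem 3(b)

Set $\xi_k^2=8(h+3)L^2(\rho_k^{-2}-\rho_{k-1}^{-2})$, and use Lemma 11 in dimension $r$. The ambient space consists of $h$ pairs of vectors in $\mathbb R^r$. Let $G$ be the normal cone of the range of
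$$
\iota(x_1,\dots,x_h)=\big((x_1,x_2),\dots,(x_{h-1},x_h),(2x_1,2x_h)\big).
$$
Let $A$ act by $(u,v)\mapsto(v,-u)$ on the first $h-1$ pairs, and by $(u,v)\mapsto\frac14(u-2Uv,v)$ on the last. It is monotone and has norm at most one. Set $F(y)=L(Ay-c)$, where $c$ has last pair $(2\zeta_1e_1,0)$ and vanishes elsewhere.

For all $x,x'$,
$$
\frac{\langle\iota x',F(\iota x)\rangle}L=\sum_{j<h}\big(\langle x'_j,x_{j+1}\rangle-\langle x'_{j+1},x_j\rangle\big)+\langle x_1',x_1-2Ux_h-4\zeta_1e_1\rangle+\langle x'_h,x_h\rangle. \tag{20}
$$
If every $x_j$ equals $\zeta$, the sum telescopes and (20) vanishes for all $x'$. Thus $\iota(\zeta,\dots,\zeta)$ is a solution. Its squared norm is $(2h+6)\|\zeta\|^2<R^2$. If every $x_j'$ equals $\xi$, then (20) equals $4\xi_r(x_h)_r-4$.

For $k=lh+j$ with $0\le j<h$, define $\mathcal V_k$ by three requirements:

- the first $j$ pairs lie in $\mathcal C_{l+1}^2$;
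- pairs $j+1,\dots,h-1$ lie in $\mathcal C_l^2$;
- the last pair lies in $\mathcal C_{l+1}\times\mathcal C_l$.

The map $F$ preserves $\mathcal V_k$. The resolvent is the projection onto the range of $\iota$. It acts separately on each of the $r$ coordinates and mixes only the two copies of each $x_i$. In coordinate $l+1$, a vector of $\mathcal V_k$ is supported on copies of $x_1,\dots,x_{j+1}$. Its projection therefore lies in $\mathcal V_{k+1}$.

Now let $l<r$, and let $y,g\in\mathcal V_k$ with $g\in G(y)$. Then $y=\iota x$ with $(x_h)_r=0$, and $g$ is orthogonal to the range of $\iota$. Hence
$$
\langle\iota(\xi,\dots,\xi),F(y)+g\rangle=-4L.
$$
The residual is supported on coordinates at most $l+1$, so
$$
\|F(y)+g\|\ge\frac{4L}{\big((2h+6)\sum_{i\le l+1}\xi_i^2\big)^{1/2}}=\frac{\rho_{l+1}}{h+3}.
$$
Apply Lemma 10. ∎

### C.5 Proof of Corollary 4

Theorem 1 supplies the upper bounds.

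For fixed budget $N$, take $r=N$ and $\rho_k=c/\sqrt k$. Condition (2) becomes $Nc^2<4L^2R^2$. Let $c$ approach this limit and let $\delta\to0$ in Theorem 3(a). This gives error at least $2LR/N$.

For expected budget $M$, fix $m>M$ and take $\rho_k=c\bar\rho_k$, with $\bar\rho$ from A.3. By (14), condition (2) becomes $c^2\Sigma_p(m)<4L^2R^2$. By (13), $\rho_k^p\ge c^p(m-k)_+$ for all $k\ge0$. Since $\mathbb EN_G\le M$ under the hard distribution,
$$
\mathbb E\|F(y)+g\|^p\ge(1-\delta)^pc^p(m-M-\delta m).
$$
Let $\delta\to0$ and $c\to2LR/\sqrt{\Sigma_p(m)}$, and take the supremum over $m$. The worst-case error is at least $LR\,V_p(M)$.

For subspace constraints, Theorem 3(b) with $r=1$ and $h=N+1$ gives $2LR/(N+4)$. The expected-budget argument gives $LR\,V_p(1+M/h)/(h+3)$. With $h=\lceil\sqrt M\rceil+1$, this is $(c_p-o(1))LR/M$. ∎

### C.6 Proof of Corollary 5

The pairs $(y,\gamma)=((x+\mathcal Nx)/2,\ x-\mathcal Nx)$ form the graph of a maximally monotone operator $\mathcal T$, with $J_{\mathcal T/2}=(I+\mathcal N)/2$.

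For the upper bound, start from $x_1=u_0$ and iterate $x_{k+1}=(1-\beta_k)\mathcal Nx_k+\beta_ka_k$, with the anchor update of Lemma 6. The lemma applies with $\hat\gamma_k=((1-\beta_k)\gamma_k+\gamma_{k+1})/2$, for which (11) is an equality. Appendix A then gives both bounds.

For the lower bound, set $\xi_k^2=4(\rho_k^{-2}-\rho_{k-1}^{-2})$. Condition (2) with $L=1$ lets us append $\zeta_{r+1}>0$ with $\|\zeta\|\le R$. The isometry $\mathcal Nx=Ux+2\zeta_1e_1$ fixes $\zeta$ and maps $\mathcal C_k$ into $\mathcal C_{k+1}$.

If $y,\gamma\in\mathcal C_k$ with $k\le r$, then $x=y+\gamma/2\in\mathcal C_k$ and $\langle\xi,\gamma\rangle=-2$. Hence $\|\gamma\|\ge\rho_k$. Apply Lemma 10 with $F=0$, $G=\mathcal T$, and the single step size $\eta=1/2$. The argument of C.5 finishes the proof. ∎
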